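\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{mathptmx,amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The limit of deep relaxation]{The limit of deep relaxation:\\ a sharp bound on the widening of non-convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{\emph{Abstract:}}
Suppose that the Hessian of a loss lies between $-1/b$ and $1/a$. Under the Hamilton-Jacobi equation, at time $t<b$, it lies between $-1/(b-t)$ and $1/(a+t)$, and the gradient is cheap to compute. The sum $a+b$ is conserved. We prove that no relaxation computed from subexponentially many queries can increase this sum more accurately than by scaling the loss down. For Lipschitz losses with values in $[0,H]$, the least uniform error at which the Hessian can be brought between $-1/B$ and $1/A$, where $A+B>a+b$, is asymptotic to $\big(1-\frac{a+b}{A+B}\big)\frac H2$ as the dimension and then $H$ tend to infinity. The Hamilton-Jacobi equation followed by scaling attains this value. The lower bound persists when a small constant fraction of the eigenvalues is exempted at every point. The heat equation and local entropy show that the permitted number of eigenvalues, and the logarithm of the permitted number of queries, have the right order.

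\smallskip
\noindent\textbf{\emph{Keywords:}} Local entropy, Hamilton-Jacobi equation, semiconcavity, Hessian spectrum, smoothing, oracle complexity, viscosity solutions
}

\section{Introduction}
\label{s:intro}

\subsection{Overview of the results}

Local entropy \citep{baldassi,entropysgd} replaces a non-convex loss $f$ on $\R^n$ by a smoother function $f_\gamma$. \citet{deep} showed that $f_\gamma$ is the solution at time $\gamma$ of
\begin{equation}
\label{eq:vhj}
\tag{viscous-HJ}
u_t=-\frac12|\nabla u|^2+\frac{1}{2\beta}\Delta u,\qquad u(\cdot,0)=f.
\end{equation}
They drew two conclusions. The first is that the landscape widens: if $\nabla^2f\le 1/a$, then $\nabla^2f_\gamma\le 1/(a+\gamma)$. The second is that the new gradient can be computed: if $\nabla^2 f\ge-1/b$, then the auxiliary dynamics for $\nabla f_\gamma$ converge exponentially fast as long as $\gamma<b$. Together, these bring the curvature of the loss down to
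\begin{equation}
\label{eq:barrier}
\frac1{a+b}.
\end{equation}
One may hope to do better with another equation, or with a better way of solving this one. We show that \eqref{eq:barrier} is the limit for all efficient methods that access the loss through local queries, with exactly this constant.

Call $(a,b)$ the \emph{widths} of $f$. Let $f$ be $G$-Lipschitz with values in $[0,H]$, and suppose that we want a function with widths $(A,B)$ that is uniformly close to $f$. If $A+B<a+b$, the non-viscous equation, run forward or backward, provides one. Its error depends on neither $n$ nor $H$. We therefore assume that $A+B>a+b$, and set
\begin{equation}
\label{eq:params}
S=A+B,\qquad \delta=1-\frac{a+b}{S},\qquad K=\frac{H}{G^2S}.
\end{equation}
With unlimited computation, the error can be made $G^2S=H/K$ \citep{lasrylions}. This is negligible against the height of the loss when $K$ is large.

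Now allow $Q$ queries to $f$ for each estimate of the new gradient. Also allow $k-1$ eigenvalues of the new Hessian to exceed $1/A$ at each point, and another $k-1$ to fall below $-1/B$. Corollary~\ref{cor:limit} shows that, for $K\to\infty$ and $Q\ge n^7$, the least possible error $\e$ satisfies
\begin{equation}
\label{eq:limit}
\frac{\e}{H}\longrightarrow
\begin{cases}
\ \dfrac12\Big(1-\dfrac{a+b}{A+B}\Big)&\text{if } k+\log Q\ll n/K^2,\\[2mm]
\ 0&\text{if } k+\log Q\gg n/K^2.
\end{cases}
\end{equation}

The upper bounds are proved in Sec.~\ref{s:upper}. The first line is attained by solving the Hamilton-Jacobi equation below its convexity threshold and then multiplying the solution by $1-\delta$. For gradient descent, that multiplication is only a change of step size.

The main result is the lower bound, Theorem~\ref{thm:main} in Sec.~\ref{s:lower}. It is non-asymptotic, and it applies to adaptive randomized algorithms that may query anywhere. For fixed large $K$, it covers $e^{\Omega(n)}$ queries and $\Omega(n)$ exempted eigenvalues. So the obstruction to widening is not confined to a few outlying directions.

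The proof uses three kinds of test losses, built in Sec.~\ref{s:tests}. A \emph{bump} is a radial function. A \emph{ridge} looks like one bump from the origin, and like a slightly higher bump from a nearby point. A \emph{star} looks like a ridge from each of exponentially many lines in a hidden subspace. In Sec.~\ref{s:comparison}, a mean value inequality on stars limits how fast a relaxation can climb a ridge. Climbing from bump to bump, it falls behind by the fraction $\delta$ of each step.

\section{Background}
\label{s:background}

\subsection{Widths of a loss function}

Fix $G,H>0$. For $a,b\ge0$, let $\F(a,b)$ be the class of $G$-Lipschitz functions $f:\R^n\to[0,H]$ such that
\[
f-\frac{|x|^2}{2a}\ \text{ is concave},\qquad f+\frac{|x|^2}{2b}\ \text{ is convex}.
\]
Here and below, a condition with a zero width is void. If both widths are positive, then $f\in C^{1,1}$ \citep{cannarsa}.

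Let $\lambda_1\ge\dots\ge\lambda_n$ denote the eigenvalues of a symmetric matrix. We understand $\lambda_k(\nabla^2u)\le1/A$ in the viscosity sense: whenever $P$ is a quadratic polynomial and $u-P$ has a local minimum, $\lambda_k(\nabla^2P)\le1/A$. For $u\in C^2$ this is the pointwise inequality.

\begin{definition}
A continuous function $u$ has \emph{widths $(A,B)$ at level $k$} if $\lambda_k(\nabla^2u)\le1/A$ and $\lambda_k(\nabla^2(-u))\le1/B$.
\end{definition}

The condition becomes weaker as $k$ grows. The exempted directions may vary from point to point, and the curvature along them is unrestricted.

\subsection{Relaxations computed from an oracle}

An oracle for $f$ is \emph{local} if its answer at $y$ is the same for any two functions that agree near $y$. Our lower bound holds for every local oracle. Our upper bounds use the value and the gradient, or a Clarke subgradient where the gradient does not exist.

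\begin{definition}
A \emph{relaxation} of $\F(a,b)$ is a map $f\mapsto u_f\in C^1(\R^n)$ together with a randomized algorithm. Given $x$, the algorithm makes at most $Q\ge1$ adaptive queries to $f$ and returns a vector $g_f(x)$ with
\[
|g_f(x)|\le M,\qquad |\E\, g_f(x)-\nabla u_f(x)|\le\eta .
\]
We call $\eta$ the \emph{bias}, and $\e=\sup_f\|u_f-f\|_\infty$ the \emph{error}. The relaxation has widths $(A,B)$ at level $k$ if every $u_f$ does.
\end{definition}

We assume that $\eta\le G\le M$, so each $u_f$ is $2M$-Lipschitz. All maps are assumed measurable.

\begin{remark}[Estimators with large variance]
Suppose that every $u_f$ is $G$-Lipschitz, as for the heat and Hamilton-Jacobi equations. Average $\lceil M^2/\eta^2\rceil$ runs and project the result onto the ball of radius $G$. This gives an estimator with $M=G$ and bias $2\eta$. For such relaxations, a polynomially large $M$ costs only a polynomial factor in $Q$.
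\end{remark}

\subsection{The cost of smoothing}

The effect of inf- and sup-convolution on curvature is classical \citep{lasrylions,attouch}. Convolution with a kernel is cheaper, but it loses a factor $\sqrt n$ \citep{duchi}. \citet{osher} approximate inf-convolutions by sampling the Cole-Hopf formula. Sec.~\ref{s:upper} consists of these known methods, with the estimates that we need.

The closest earlier result is that of \citet[Theorem~2]{ks}, whose model we have adapted. They consider nonsmooth $1$-Lipschitz losses, and smoothers that query within distance $r$ of $x$ and treat constant functions in a translation-invariant way. They show that an accurate smoother must have gradient Lipschitz constant at least of order $r^{-1}\sqrt{n/\log((M+1)(Q+1))}$. We borrow their idea of a staircase in a hidden direction. Their theorem concerns $a=b=0$ and $k=1$, and holds up to constant factors. It does not locate a threshold for losses that already have curvature bounds, and it does not count eigenvalues. We do not need their two restrictions on the algorithm. On the other hand, they allow a larger bias and have a milder dependence on $M$. For deterministic smoothers, see \citet{jordan} and \citet{kornowski}.

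Hiding a direction by making a function look radial on most of space is a standard device for lower bounds; see \citet{risteski} and \citet{pasechnyuk}. Lemma~\ref{lem:mean} uses the argument from the proof of Dvoretzky's theorem by \citet{milman}. Lemma~\ref{lem:average} is the Hunt-Stein averaging argument from statistics.

\subsection{Concentration of measure}

The letter $C$ denotes absolute constants. Let $F$ be $J$-Lipschitz, let $Z$ be a standard Gaussian vector, and let $\theta$ be uniform on the unit sphere of $\R^m$. For all real $s$ \citep{ledoux},
\begin{equation}
\label{eq:conc}
\E\, e^{s(F(Z)-\E F(Z))}\le e^{s^2J^2/2},\qquad
\E\, e^{s(F(\theta)-\E F(\theta))}\le e^{Cs^2J^2/m}.
\end{equation}
Hence $F(\theta)-\E F(\theta)$ exceeds $t>0$ with probability at most $e^{-mt^2/(CJ^2)}$. Also, the maximum of $\ell$ variables with this law has mean at most $CJ\sqrt{\log\ell/m}$, whatever their dependence.

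\section{Widening by partial differential equations}
\label{s:upper}

\subsection{The Hamilton-Jacobi equation below the convexity threshold}

For $t>0$, the Hopf-Lax formula and its backward version are
\[
T_tf(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2t}\Big\},\qquad T_{-t}f=-T_t(-f).
\]
We set $T_0f=f$. The following lemma is standard. We allow inexact subgradients for later use.

\begin{lemma}
\label{lem:hj}
Let $f\in\F(a,b)$ and $-a<t<b$, with $t\neq0$. Then
\[
T_tf\in\F(a+t,b-t),\qquad \|T_tf-f\|_\infty\le G^2|t|/2 .
\]
Suppose that a procedure returns, at any point, a vector of norm at most $G$ whose expected distance to a subgradient of $f$ is at most $\rho$. Then $Q$ calls to it produce $g$ with $|g|\le G$ and
\[
\E|g-\nabla T_tf(x)|^2\le \frac{4\kappa^2G^2}{Q}+2\kappa G\rho,\qquad \kappa=\frac{a+b}{\min\{a+t,\,b-t\}}.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $H-f$ if necessary, we may take $t>0$. The formula preserves the range and the Lipschitz constant, and gives $f-G^2t/2\le T_tf\le f$.

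If $a>0$, then $f$ is an infimum of paraboloids with Hessian $I/a$, and $T_t$ maps each of them to a paraboloid with Hessian $I/(a+t)$. If $a=0$, the formula itself is an infimum of paraboloids with Hessian $I/t$. This gives the first width. For the second, the quadratic form $|x-y|^2/t+|x|^2/(b-t)-|y|^2/b$ is nonnegative. Thus $f(y)+\frac{|x-y|^2}{2t}+\frac{|x|^2}{2(b-t)}$ is jointly convex, and its minimum over $y$ is convex in $x$.

The function minimized in $T_tf(x)$ is $\mu$-strongly convex with $\mu=1/t-1/b\ge1/(\kappa t)$. Its minimizer $y^*$ lies in the ball of radius $Gt$ about $x$, and $\nabla T_tf(x)=(x-y^*)/t$. Run the projected subgradient method on this ball from $y_0=x$, with $i$th step size $1/(\mu(i+1))$. Then $e_i=\E|y_i-y^*|^2$ satisfies
\[
e_i\le\frac{i-1}{i+1}\,e_{i-1}+\frac{4Gt\rho}{\mu(i+1)}+\frac{4G^2}{\mu^2(i+1)^2}.
\]
Multiplying by $i(i+1)$ and summing gives $e_Q\le 2Gt\rho/\mu+4G^2/(\mu^2Q)$. Take $g=(x-y_Q)/t$.
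\end{proof}

\subsection{Three ways to increase the total width}

Recall the notation \eqref{eq:params}.

\begin{theorem}
\label{thm:upper}
Let $A,B>0$ with $A+B>a+b$, and let $0<\eta\le G$. The class $\F(a,b)$ has the following relaxations with widths $(A,B)$, bias at most $\eta$, and $M=G$.
\begin{enumerate}
\item[(i)] (Scaling.) At level $1$, with $\e\le(\delta+1/K)H/2$ and $Q=\big\lceil\big(2GS/(\eta\min\{A,B\})\big)^2\big\rceil$.
\item[(ii)] (Heat equation.) At any level $k$, with $\e\le (H/K)\sqrt{n/k}$ and $Q=1$.
\item[(iii)] (Local entropy.) At level $1$, for any $m>0$, with $\e\le(H/K)(2\sqrt{n/m}+3/2)$ and $Q\le Ce^{2m}(G/\eta)^6$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $a+b=0$, take $u_f=H/2$. Otherwise put $t=(1-\delta)A-a$ and
\[
u_f=(1-\delta)\,T_tf+\delta H/2 .
\]
By Lemma~\ref{lem:hj}, $T_tf$ has widths $((1-\delta)A,(1-\delta)B)$, so $u_f$ has widths $(A,B)$. The error is at most $G^2S/2+\delta H/2$. The lemma with $\rho=0$ gives the number of queries, and one query suffices if $t=0$.

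(ii) Let $u_f(x)=\E f(x+\sigma Z)$ with $\sigma=GS/\sqrt k$, and return $\nabla f(x+\sigma Z)$. The error is at most $G\sigma\sqrt n$. Since $\partial_{ij}u_f=\sigma^{-1}\E[\partial_if(x+\sigma Z)Z_j]$, Bessel's inequality gives
\begin{equation}
\label{eq:frob}
\sum_i\lambda_i(\nabla^2u_f)^2\le G^2/\sigma^2=k/S^2 .
\end{equation}
Hence $\lambda_k(\pm\nabla^2u_f)\le1/S$.

(iii) The Cole-Hopf formula for \eqref{eq:vhj} reads $f_\gamma(x)=-\beta^{-1}\log\E\, e^{-\beta f(x+\sigma Z)}$, where $\sigma^2=\gamma/\beta$. Choose $\beta$ so that $\beta\gamma G^2=m$. By Jensen's inequality and \eqref{eq:conc}, we have $0\le\E f(x+\sigma Z)-f_\gamma(x)\le G^2\gamma/2$. Therefore
\begin{equation}
\label{eq:le_error}
\|f_\gamma-f\|_\infty\le G^2\gamma\big(\sqrt{n/m}+1/2\big).
\end{equation}
Moreover, $f_\gamma\in\F(\gamma,0)$. Indeed, the formula preserves the range and the Lipschitz constant, and $|x|^2/(2\gamma)-f_\gamma$ is convex because it is a positive multiple of a log-Laplace transform.

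Take $\gamma=2S$ and $u_f=T_{-S}f_\gamma$. By Lemma~\ref{lem:hj}, $u_f\in\F(S,S)$ and the error is as stated.

To estimate $\nabla f_\gamma(x)$, let $W$ be $e^{-\beta f(x+\sigma Z)}$ divided by its mean. Then $\nabla f_\gamma(x)=\E[W\nabla f(x+\sigma Z)]$, and $\E W^2\le e^{2m}$ by \eqref{eq:conc}. Let bars denote averages over $\ell$ independent samples. The vector $\hat g=\overline{W\nabla f}/\overline W$ can be computed without the normalizing constant, and $|\hat g|\le G$. Since
\[
\hat g-\nabla f_\gamma=\hat g\,(1-\overline W)+\big(\overline{W\nabla f}-\nabla f_\gamma\big),
\]
we have $\E|\hat g-\nabla f_\gamma|\le2Ge^m/\sqrt\ell$. Take $\ell=\lceil256e^{2m}(G/\eta)^4\rceil$, and apply Lemma~\ref{lem:hj} with $\kappa=2$, $\rho=\eta^2/(8G)$ and $\lceil32G^2/\eta^2\rceil$ calls.
\end{proof}

\section{A lower bound for all relaxations}
\label{s:lower}

\subsection{Optimality of the Hamilton-Jacobi equation}

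\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $a,b,A,B\ge0$ with $A+B>a+b$. Let $0<\tau<\delta$, and put $c=c_0(\tau G/M)^{13}$. Consider a relaxation of $\F(a,b)$ with widths $(A,B)$ at level $k$. If
\begin{equation}
\label{eq:hyp}
K\ge\frac1c,\qquad \eta\le\frac{cG}{K},\qquad k+\log(KQ)\le\frac{cn}{K^2},
\end{equation}
then its error satisfies
\[
\e\ \ge\ \Big(1-\frac{a+b}{A+B}-\tau\Big)\frac H2 .
\]
\end{theorem}

The proof is completed in Sec.~\ref{ss:proof}. We first record some consequences.

\begin{corollary}
\label{cor:limit}
Fix $G,A,B>0$ and $a,b\ge0$ with $A+B>a+b$. Let $H,k,Q$ depend on $n$, with $H\to\infty$ and $Q\ge n^7$. Let $\e$ be the infimum of the errors of relaxations with widths $(A,B)$ at level $k$, at most $Q$ queries, bias $G/n$, and $M=G$. Then \eqref{eq:limit} holds as $n\to\infty$.
\end{corollary}

\begin{proof}
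Suppose that $(k+\log Q)K^2/n\to0$. Then eventually $K\le\sqrt n$, and \eqref{eq:hyp} holds for any fixed $\tau$. Combine Theorem~\ref{thm:main} with Theorem~\ref{thm:upper}(i).

Suppose that $(k+\log Q)K^2/n\to\infty$. Use Theorem~\ref{thm:upper}(ii) when $k\ge\log Q$. Otherwise use (iii) with $m=(\log Q)/20$, for which $Ce^{2m}n^6\le Q$ when $n$ is large.
\end{proof}

\begin{example}[Smooth losses]
For losses with $L$-Lipschitz gradient, $a=b=1/L$. The Hamilton-Jacobi equation lowers the largest eigenvalue to any number above $L/2$, with error at most $G^2/(2L)$. In the first regime of \eqref{eq:limit}, lowering even the $k$th eigenvalue to $0.49L$ costs an error of $(0.01-o(1))H$. Lowering the Lipschitz constant of the gradient to $L'<L$ costs $(1-L'/L-o(1))H/2$. Multiplying the loss by $L'/L$ and adding a constant does just as well.
\end{example}

\begin{remark}[Local entropy beyond the threshold]
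Let $\gamma>b$. Local entropy has widths $(a+\gamma,0)$ \citep[Sec.~6.2]{deep}, so $\delta=(\gamma-b)/(a+\gamma)$. Take $\tau=\delta/2$ and $K\ge\max\{1/c,8/\delta\}$. If $\beta\gamma G^2\ge64n/(\delta K)^2$, then \eqref{eq:le_error} gives $\e<\delta H/4$. Every estimator of $\nabla f_\gamma$ with bias at most $cG/K$ then needs at least $K^{-1}e^{cn/K^2-1}$ queries. At such temperatures, no change to the auxiliary dynamics can move the threshold $\gamma=b$.
\end{remark}

\begin{remark}[The Laplacian and the harmonic mean]
\citet[Secs.~6.2 and~6.3]{deep} also measure widening by the Laplacian, and by the harmonic mean of the spectrum at a local minimum. These quantities meet no such barrier. By \eqref{eq:frob} with $k=n$, the heat equation achieves $\Delta u/n\le1/S$ with one query and error $G^2S$, for every $S$. At a local minimum, the harmonic mean is at most $\Delta u/n$.
\end{remark}

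\subsection{Choice of parameters}
\label{ss:parameters}

From here on we assume the hypotheses of Theorem~\ref{thm:main}, and that $\e<\infty$. Put $a'=a+\tau S/4$ and $b'=b+\tau S/4$.

Rescaling the argument and the values of the loss does not change $\delta$, $K$, $M/G$, $\eta/G$ or $\e/H$. So we may assume that $a'+b'=1$ and $G=G_0$, where $G_0\ge1$ is the absolute constant in Lemma~\ref{lem:class}. Then
\begin{equation}
\label{eq:S}
1/S=1-\delta+\tau/2,\qquad 1\le S\le 2/\tau .
\end{equation}
Let $c_1$, and then $c_2$, be sufficiently small absolute constants. The constants $C$ do not depend on them. Set
\[
\alpha=c_1\tau G/M,\qquad N=\lfloor2H\rfloor,\qquad d=\lceil k/\alpha^3\rceil,\qquad q=\frac{\alpha^4}{100N},\qquad c=c_2\alpha^{13},
\]
so that $c_0=c_2c_1^{13}$. Since $H=KG_0^2S$, we have $1/\alpha\le H\le N\le CK/\alpha$. Thus $q\ge\alpha^5/(CK)$, and \eqref{eq:hyp} gives
\[
q^2n\ \ge\ \frac{k+\log(KQ)}{Cc_2\alpha^3}.
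\]
In particular, $d\le q^2(n-1)/4$.

Let $p$ be the probability that the first $d$ coordinates of a uniform unit vector in $\R^{n-1}$ have norm greater than $q$. This norm has mean at most $q/2$, so $p\le e^{-q^2n/C}$ by \eqref{eq:conc}. Put $\bar\eta=\eta+MQp$. Using $M\le\tau G_0/\alpha$, we obtain, for small $c_2$,
\begin{equation}
\label{eq:etabar}
\frac{\bar\eta}{q}\le Cc_2\alpha^8+C\tau\,\frac{KQ}{\alpha^6}\exp\Big(-\frac{1+\log(KQ)}{Cc_2\alpha^3}\Big)\le\frac{\tau}{1000}.
\end{equation}

Finally, fix a $d$-dimensional subspace $X$, with orthogonal projection $\Pi$. Let $\Theta$ be a maximal set of unit vectors in $X$ such that $\Theta=-\Theta$ and distinct elements are at distance at least $\alpha$. Every unit vector of $X$ is within $\alpha$ of $\Theta$. Let $w_\theta$ be the normalized spherical measure of the Voronoi cell of $\theta\in\Theta$.

\section{Construction of the test losses}
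\label{s:tests}

\subsection{One formula for all test losses}

Let $\varphi$ be the even, $2$-periodic function with $\varphi(0)=0$ and
\[
\varphi'(t)=\max\Big\{0,\ \min\Big\{\frac{t-\alpha}{a'},\ \frac{1-\alpha-t}{b'}\Big\}\Big\},\qquad 0\le t\le1 .
\]
It is constant within distance $\alpha$ of each integer. It satisfies $|\varphi'|\le1$, and $-1/b'\le\varphi''\le1/a'$ almost everywhere. Its maximum is
\[
h=\varphi(1)=(1-2\alpha)^2/2 .
\]
A \emph{profile} is one of the functions
\[
\psi_j^-(t)=jh+\varphi(t),\qquad \psi_j^+(t)=jh+\varphi(1+t),\qquad 0\le j<N .
\]
Profiles are even, are constant on $[-\alpha,\alpha]$, and take values in $[0,Nh]\subset[0,H]$.

Fix a smooth, even, $1$-periodic function $\omega\ge0$ with $\omega(t)=t^2$ for $|t|\le1/4$. Fix a smooth function $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Call a seminorm $\nu$ on $\R^n$ \emph{admissible} if $\nu(y)\le|y|$, $\nu^2\in C^{1,1}$ and $\nabla^2(\nu^2/2)\le1+\alpha$. For a profile $\psi$ and an admissible $\nu$, define
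\[
f[\psi,\nu](y)=\psi(\nu(y))\ \chi\big(D_\nu(y)/N^2\big),\qquad D_\nu(y)=|y|^2-\nu(y)^2+\omega(\nu(y)).
\]
Two properties are immediate:
\begin{align}
\nu(y)<\alpha\quad&\Longrightarrow\quad f[\psi,\nu](y)=\psi(0)\,\chi(|y|^2/N^2),\label{eq:flat}\\
|y|^2-\nu(y)^2>N^2\quad&\Longrightarrow\quad f[\psi,\nu](y)=0.\label{eq:far}
\end{align}

\begin{lemma}
\label{lem:class}
There is an absolute constant $G_0$ such that every $f[\psi,\nu]$ is $G_0$-Lipschitz and belongs to $\F(a,b)$.
\end{lemma}

\begin{proof}
Almost everywhere on $\{\nu>0\}$,
\[
\nabla^2(\psi\circ\nu)=\psi''(\nu)\,\nabla\nu\,\nabla\nu^\top+\frac{\psi'(\nu)}{\nu}\ \nu\nabla^2\nu .
\]
The matrices $\nabla\nu\,\nabla\nu^\top$ and $\nu\nabla^2\nu$ are positive semidefinite, and their sum is $\nabla^2(\nu^2/2)$. Both scalar coefficients lie in $[-1/b',1/a']$, because $\psi'(0)=0$. Near $\{\nu=0\}$, the function $\psi\circ\nu$ is constant. Therefore $\psi\circ\nu\in C^{1,1}$, with
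\[
|\nabla(\psi\circ\nu)|\le1,\qquad -\frac{1+\alpha}{b'}\le\nabla^2(\psi\circ\nu)\le\frac{1+\alpha}{a'} .
\]

The same computation applies to $\omega\circ\nu$, which equals $\nu^2$ near $\{\nu=0\}$. It gives $\|\nabla^2D_\nu\|\le C$. Since $D_\nu\ge0$, this implies $|\nabla D_\nu|^2\le CD_\nu$. So the cutoff $\chi(D_\nu/N^2)$ has gradient at most $C/N$ and Hessian at most $C/N^2$ in norm.

Since $0\le\psi\le N$, the product rule now bounds the gradient of $f[\psi,\nu]$ by an absolute constant $G_0$. It also gives
\[
-\frac{1+\alpha}{b'}-\frac CN\ \le\ \nabla^2f[\psi,\nu]\ \le\ \frac{1+\alpha}{a'}+\frac CN .
\]
If $a>0$, then $a\le a'\le1$ and $a'-a\ge\tau/4$. Hence, for small $c_1$,
\[
\frac1a-\frac{1+\alpha}{a'}=\frac{a'-a-\alpha a}{aa'}\ge\frac\tau4-\alpha\ge C\alpha\ge\frac CN .
\]
The same argument applies to $b$.
\end{proof}

\subsection{Bumps, ridges and stars}

The seminorm $\nu=0$ gives the \emph{bumps}
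\[
f_j(y)=jh\,\chi(|y|^2/N^2),\qquad 0\le j\le N,
\]
with $f[\psi_j^-,0]=f_j$ and $f[\psi_j^+,0]=f_{j+1}$.

For a unit vector $e$, the seminorm $\nu_e(y)=|\ip ey|$ gives the \emph{ridges}. A ridge is invariant under the orthogonal maps that fix $e$. Since $\omega$ is $1$-periodic,
\begin{equation}
\label{eq:shift}
f[\psi_j^+,\nu_e](y)=f[\psi_j^-,\nu_e](y+e).
\end{equation}

The \emph{stars} come from a seminorm that coincides with $\nu_\theta$ near each direction $\theta\in\Theta$, and has almost no more curvature than the Euclidean norm. Define $\nu_*\ge0$ by
\begin{equation}
\label{eq:star}
\nu_*(y)^2=(1+\alpha)\min_{\zeta\in X}\Big\{\frac1\alpha\max_{\theta\in\Theta}\ip\theta\zeta^2+|\Pi y-\zeta|^2\Big\}.
\end{equation}

\begin{lemma}
\label{lem:facets}
The function $\nu_*$ is an admissible seminorm, and $\nu_*(y)\le|\Pi y|$. If $\Pi y=t\theta+\xi$ with $\theta\in\Theta$, $\xi\perp\theta$ and $|\xi|\le\alpha^3|t|/4$, then $\nu_*(y)=|t|$.
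\end{lemma}

\begin{proof}
The function $\nu_*^2$ is convex, even and $2$-homogeneous, so $\nu_*$ is a seminorm. As a function of $\Pi y$, the quantity $\nu_*^2/(2(1+\alpha))$ is the Moreau envelope at time $1$ of a convex function. Its gradient is therefore $1$-Lipschitz. Choosing $\zeta=\frac{\alpha}{1+\alpha}\Pi y$ gives $\nu_*(y)\le|\Pi y|$.

Keeping only the term $\ip\theta\zeta^2$ in the maximum gives $\nu_*(y)\ge|t|$. For the reverse inequality, take $\zeta=\frac{\alpha t}{1+\alpha}\theta+\xi$. If $\theta'\in\Theta\setminus\{\pm\theta\}$, then $|\ip{\theta'}\theta|\le1-\alpha^2/2$, so
\[
|\ip{\theta'}\zeta|\le\Big(1-\frac{\alpha^2}2\Big)\frac{\alpha|t|}{1+\alpha}+\frac{\alpha^3|t|}4\le\frac{\alpha|t|}{1+\alpha}=|\ip\theta\zeta| .
\]
For this $\zeta$, the expression in braces in \eqref{eq:star} equals $t^2/(1+\alpha)$.
\end{proof}

\begin{lemma}
\label{lem:agree}
Let $\psi$ be a profile.
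\begin{enumerate}
\item[(i)] Let $y=t\theta+y'$ with $\theta\in\Theta$, $y'\perp\theta$ and $|\Pi y'|\le q|y'|$. Then $f[\psi,\nu_*]=f[\psi,\nu_\theta]$ near $y$.
\item[(ii)] Let $e$ be a unit vector with $|\ip ey|\le2q|y|$. Then $f[\psi,\nu_e]=f[\psi,0]$ near $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each case rests on a strict inequality, which persists near $y$.

(i) Both seminorms are at most $|\Pi y|$. If $|y'|>2N$, then $|y|^2-|\Pi y|^2\ge(1-q^2)|y'|^2>N^2$, and \eqref{eq:far} applies to both functions. Otherwise $|\Pi y'|\le2qN=\alpha^4/50$. In that case, if $|t|\ge\alpha/2$, then $|\Pi y'|<\alpha^3|t|/4$, and the seminorms agree by Lemma~\ref{lem:facets}. If $|t|<\alpha/2$, then $|\Pi y|<\alpha$, and \eqref{eq:flat} applies to both functions.

(ii) If $|y|>2N$, then $|y|^2-\ip ey^2>N^2$, and \eqref{eq:far} applies. Otherwise $|\ip ey|\le4qN<\alpha$, and \eqref{eq:flat} applies.
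\end{proof}

\section{Comparison of the relaxed losses}
\label{s:comparison}

\subsection{A mean value inequality}

A bound on $\lambda_k$ gives no bound on the trace of the Hessian. For Lipschitz functions, it still controls averages over spheres of dimension much larger than $k$.

\begin{lemma}
\label{lem:mean}
Let $u$ be $2M$-Lipschitz with $\lambda_k(\nabla^2u)\le\lambda$, where $\lambda>0$. For $0<r\le1$,
\[
\sum_{\theta\in\Theta}w_\theta\,u(r\theta)\le u(0)+\frac{\lambda r^2}{2}+\frac{\tau}{100}.
\]
\end{lemma}

\begin{proof}
1. We claim that every $k$-dimensional subspace $Y$ contains a unit vector $\theta$ with $u(r\theta)\le u(0)+\lambda r^2/2$.

If not, there are $\lambda'>\lambda$ and $s>0$ such that $u\ge u(0)+\lambda'r^2/2+s$ on the sphere of radius $r$ in $Y$. Write $y=y_1+y_2$ with $y_1\in Y$ and $y_2\perp Y$. Let $P(y)=\lambda'|y_1|^2/2-\Lambda|y_2|^2$, and consider $u-P-u(0)$ on the cylinder $\{|y_1|\le r,\ |y_2|\le1\}$. It vanishes at $0$. It is at least $s-M^2/\Lambda$ where $|y_1|=r$, and at least $\Lambda-4M-\lambda'/2$ where $|y_2|=1$. For large $\Lambda$ it therefore has an interior minimum. This is impossible, because $\lambda_k(\nabla^2P)=\lambda'>\lambda$.

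2. Let $\bar u$ be the mean of $u(r\theta)$ over the unit sphere of $X$. Fix a $k$-dimensional subspace $Y\subset X$, and an $\alpha$-net $\mathcal N$ of its unit sphere with at most $(3/\alpha)^k$ points. Let $O$ be a uniformly random orthogonal map of $X$. By \eqref{eq:conc},
\[
\E\max_{\zeta\in\mathcal N}\big(\bar u-u(rO\zeta)\big)\le CM\sqrt{k\log(3/\alpha)/d}\le CM\alpha .
\]
So for some $O$, we have $u(r\theta)\ge\bar u-CM\alpha$ for all unit vectors $\theta\in OY$. Step~1 gives $\bar u\le u(0)+\lambda r^2/2+CM\alpha$.

Finally, the weighted sum differs from $\bar u$ by at most $2M\alpha$. Since $M\alpha=c_1G_0\tau$, the result follows for small $c_1$.
\end{proof}

\subsection{Averaging over rigid motions}

A relaxation need not respect translations or rotations, so we symmetrize it. For an integer $\sigma\ge1$, let $Ry=z+Oy$ be a random rigid motion. Here $z$ is a centered Gaussian with covariance $\sigma^2I$, and $O$ is an independent uniform orthogonal matrix. Define
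\[
U_f(x)=\lim_{\sigma\to\infty}\E\,u_{f\circ R^{-1}}(Rx).
\]
The integrand lies within $\e$ of $f(x)$. The limit is taken along one fixed free ultrafilter, so it always exists and preserves finite linear inequalities.

\begin{lemma}
\label{lem:average}
For $f\in\F(a,b)$ we have $\|U_f-f\|_\infty\le\e$, and $U_{f\circ R_0^{-1}}(R_0x)=U_f(x)$ for every rigid motion $R_0$. Moreover,
\begin{align}
\sum_{\theta\in\Theta} w_\theta\Big(U_f\big(\tfrac AS\theta\big)-U_f(0)\Big)&\le\frac{A}{2S^2}+\frac\tau{100},\label{eq:up}\\
\sum_{\theta\in\Theta} w_\theta\Big(U_f(0)-U_f\big(\tfrac BS\theta\big)\Big)&\le\frac{B}{2S^2}+\frac\tau{100}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, passing from $(f,x)$ to $(f\circ R_0^{-1},R_0x)$ replaces $R$ by $RR_0$ in the expectation. The laws of $R$ and $RR_0$ are within $|R_0(0)|/\sigma$ in total variation, so the limits agree.

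Each function $u_{f\circ R^{-1}}\circ R$ is $2M$-Lipschitz and has widths $(A,B)$ at level $k$. Apply Lemma~\ref{lem:mean} to it with $\lambda=1/A$ and $r=A/S$. Apply the lemma to its negative with $\lambda=1/B$ and $r=B/S$. Then take expectations and limits. If $A$ or $B$ is zero, the corresponding inequality is trivial.
\end{proof}

\subsection{Losses that look the same from a line}

The next lemma is where the limit on the number of queries enters.

\begin{lemma}
\label{lem:blind}
Let $v$ be a unit vector, and let $\Pi'$ be an orthogonal projection of rank at most $d$. Let $f,\tilde f\in\F(a,b)$, where $\tilde f$ is invariant under the orthogonal maps that fix $v$. Suppose that $f=\tilde f$ near every point of the cone
\[
\mathcal C=\{tv+y':\ t\in\R,\ y'\perp v,\ |\Pi'y'|\le q|y'|\}.
\]
Then, for every multiple $x$ of $v$,
\[
\Big|\big(U_f(x)-U_f(0)\big)-\big(U_{\tilde f}(x)-U_{\tilde f}(0)\big)\Big|\le2\bar\eta\,|x| .
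\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and $s\in[0,1]$. Run the algorithm on $\tilde f\circ R^{-1}$ at the input $R(sx)$. Condition on $z$, on $Ov$, and on the random seed. By the invariance of $\tilde f$, these determine the function as well as the input. Hence they determine every query $y_i$.

Under this conditioning, the component of $R^{-1}y_i$ orthogonal to $v$ is uniform on a sphere in $v^\perp$. For $y'\perp v$, the norm $|\Pi'y'|$ is at most the norm of the projection of $y'$ onto a fixed subspace of $v^\perp$ of dimension at most $d$. So $R^{-1}y_i\notin\mathcal C$ with probability at most $p$.

If all the points $R^{-1}y_i$ lie in $\mathcal C$, then by locality and induction the run on $f\circ R^{-1}$ with the same seed is identical. Thus the two outputs differ with probability at most $Qp$. Averaging over the seed and using the bound on the bias gives
\[
\E\,\big|\nabla u_{f\circ R^{-1}}(R(sx))-\nabla u_{\tilde f\circ R^{-1}}(R(sx))\big|\le2\eta+2MQp=2\bar\eta .
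\]
Integrate along the segment from $R(0)$ to $R(x)$, and pass to the limit in $\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ss:proof}

Define the relaxed height of the $j$th bump by
\[
\Phi_j=U_{f_j}(0)-U_{f_j}(x),\qquad |x|=1/q .
\]
By Lemma~\ref{lem:average}, this does not depend on the direction of $x$. The function $f_0=0$ is translation invariant, so $U_{f_0}$ is constant. Also $f_N(0)=Nh$ and $f_N(x)=0$. Hence
\begin{equation}
\label{eq:ends}
\Phi_0=0,\qquad \Phi_N\ge Nh-2\e .
\end{equation}
Fix $0\le j<N$ and a unit vector $e$. Let $V=U_f$ for the ridge $f=f[\psi_j^-,\nu_e]$. By \eqref{eq:shift} and Lemma~\ref{lem:average}, the corresponding function for the ridge $f[\psi_j^+,\nu_e]$ is $V(\cdot+e)$.

\smallskip
\emph{1. The lower part of the step.} Apply \eqref{eq:up} to the star $f[\psi_j^-,\nu_*]$. For each $\theta\in\Theta$, Lemma~\ref{lem:agree}(i) allows us to use Lemma~\ref{lem:blind} with $v=\theta$ and $\Pi'=\Pi$. So the term with index $\theta$ is within $2\bar\eta A/S$ of the same difference for the ridge $f[\psi_j^-,\nu_\theta]$. By rotation, that difference equals $V(\frac ASe)-V(0)$ for every $\theta$. Therefore
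\[
V\big(\tfrac ASe\big)-V(0)\le\frac{A}{2S^2}+\frac\tau{100}+\frac{2\bar\eta A}{S}.
\]

\emph{2. The upper part of the step.} Apply \eqref{eq:down} to the star $f[\psi_j^+,\nu_*]$ in the same way, now rotating each $\theta$ to $-e$. Since $1-B/S=A/S$, this gives
\[
V(e)-V\big(\tfrac ASe\big)\le\frac{B}{2S^2}+\frac\tau{100}+\frac{2\bar\eta B}{S}.
\]
Adding the two inequalities, we obtain
\begin{equation}
\label{eq:step}
V(e)-V(0)\le\frac1{2S}+\frac\tau{50}+2\bar\eta .
\end{equation}

\emph{3. The two ends of the step.} Choose $x$ with $|x|=|x-e|=1/q$, so that $\ip ex=1/2$. Let $v$ be either of the unit vectors $qx$ and $q(x-e)$. Then $|\ip ev|\le q$. With $\Pi'=ee^\top$, every $y$ in the cone $\mathcal C$ therefore satisfies $|\ip ey|\le2q|y|$.

By Lemma~\ref{lem:agree}(ii), Lemma~\ref{lem:blind} applies to the pair $f[\psi_j^-,\nu_e]$, $f_j$ at the point $x$. It also applies to the pair $f[\psi_j^+,\nu_e]$, $f_{j+1}$ at the point $x-e$. We get
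\[
|V(0)-V(x)-\Phi_j|\le2\bar\eta/q,\qquad |V(e)-V(x)-\Phi_{j+1}|\le2\bar\eta/q .
\]
Together with \eqref{eq:step} and \eqref{eq:etabar}, this yields
\[
\Phi_{j+1}-\Phi_j\le\frac1{2S}+\frac\tau{50}+\frac{6\bar\eta}q\le\frac1{2S}+\frac\tau{20}.
\]

\emph{4. Summing the steps.} Sum over $j$, and use \eqref{eq:ends}, \eqref{eq:S} and $h\ge1/2-2\alpha$. This gives
\[
2\e\ge N\Big(h-\frac1{2S}-\frac\tau{20}\Big)\ge\frac N2\Big(\delta-\frac{3\tau}5-4\alpha\Big)\ge\Big(H-\frac12\Big)\Big(\delta-\frac{3\tau}4\Big).
\]
Since $H\tau\ge\tau/\alpha\ge2$, the right-hand side is at least $(\delta-\tau)H$. \qed

\section{Discussion}

The semiconcavity estimate for local entropy comes from the maximum principle. The convexity threshold comes from the convergence of one particular auxiliary dynamics. Evaluating the first at the second nevertheless gives the exact limit for all relaxations computed from subexponentially many local queries. The Hamilton-Jacobi equation transfers width between concave and convex regions. Any additional width costs asymptotically as much accuracy as scaling the loss would.

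The limit can be passed by spending more queries, as local entropy does, or by giving up on more directions, as the heat equation does. These two resources enter \eqref{eq:limit} only through $k+\log Q$. We have not determined the optimal error when this sum is comparable to $n/K^2$, and we have not optimized the exponent $13$ in Theorem~\ref{thm:main}.

The result concerns the worst case over a class of losses, and curvature bounds that hold at every point. It does not say that the point of high curvature is a local minimum. Nor does it rule out further widening for the loss of a particular network. It shows that any guarantee of such widening at small uniform error must use more about the loss than its range, slope and curvature.

\end{document}
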